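# No Computable Bound on the Size of Generator-based Projectors in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

*Network-based projected gradient descent solves linear inverse problems with a generator $G$ by replacing the projection onto its range with a network $GG^\dagger$. Its guarantee depends on the worst-case projection error $\delta$, and bounding $\delta$ was left open. We show that the size of $G^\dagger$ needed for small $\delta$ has no computable bound. There are ReLU generators $\mathbb R^8\to\mathbb R^3$ of fixed depth, whose range is a cube, that admit an exact projector $GG^\dagger$, and for which even $\delta=1/4$ needs more units than any computable function of the size of $G$. The bound is unconditional, allows any depth and any real weights, and extends to the recovery algorithm for every measurement matrix. We then allow several encoders and keep the best output. In output dimension $n$, up to $(n-1)/2$ encoders can still need exponential size and doubly exponential Lipschitz constants. With $\lfloor n/2\rfloor+1$ encoders, singly exponential Lipschitz constants always suffice to match the best continuous encoder on bounded inputs. Finally, the absence of a computable bound persists for projectors that bypass the latent space.*

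## 1. Introduction

A linear inverse problem asks for a signal $x^*\in\mathbb R^n$ given $y=Ax^*+\text{noise}$, where $A\in\mathbb R^{m\times n}$. Bora et al. [1] model the signal as a point of the range $R(G)$ of a generator $G:\mathbb R^k\to\mathbb R^n$. Shah and Hegde [2] recover it by projected gradient descent, computing each projection with an inner optimization loop. Raj, Li and Bresler [3] replace that loop with a trained encoder $G^\dagger$. They prove convergence to squared error $O(\delta)$ when $A$ is well conditioned on $R(G)$ and $GG^\dagger$ is a $\delta$-approximate projector. They close by asking for a bound on $\delta$ and a corresponding recovery guarantee. Learned projectors also underlie [4, 5].

Any such bound must say how large the encoder has to be. Inverting a generator is hard under standard complexity assumptions [6, 7]. The work closest to ours, by Pareek and Risteski [8], rules out polynomial-size encoders for some generators under a cryptographic assumption. These results are conditional, and they concern generators that no efficient algorithm can invert. Unconditional lower bounds for networks usually restrict the depth [9], and for efficiently computable target functions there are barriers from circuit complexity [10].

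Colbrook, Antun and Hansen [11] show that accurate networks for inverse problems may exist without being computable from inexact data. Their obstruction concerns training rather than size. Topology is also known to prevent some sets from having any exact continuous autoencoder [12].

We study the case most favourable to a learned projector: the range is convex, the inner problem has a closed-form solution, and an exact ReLU encoder exists. Even then every accurate encoder can be uncomputably large (Theorem 1). An exponential lower bound survives when the best of several encoders is used (Theorem 2), and the number of encoders in that result is essentially sharp (Theorem 3). Theorem 4 treats arbitrary projector networks. To our knowledge these are the first unconditional superpolynomial separations between generator size and encoder size at unrestricted depth.

The reason is that a continuous encoder must fill a loop in the latent space with a disc, and short loops may bound only enormous discs. Deducing non-recursive geometric complexity from undecidability is an idea of Nabutovsky [13]. Undecidability for piecewise linear equations appears in the work of Franek and Krčál [14]. Our argument for several encoders is a quantitative version of the cup-length method of Schwarz, which Smale [15] applied to algorithms. The upper bounds use the shifted grids of dimension theory [16].

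## 2. Problem Formulation

A *network* is an acyclic circuit in which each unit applies $a\mapsto a_+=\max(a,0)$ to an affine function of the inputs and earlier units. The outputs are affine in the inputs and units. Generators have rational weights, and $\langle G\rangle$ denotes the bit length of $G$. An *encoder* is any continuous map $\mathbb R^n\to\mathbb R^k$. Encoder networks may have any depth and any real weights. We write $I^n=[-1,1]^n$, and $\operatorname{clip}$ for coordinatewise clipping to $[-1,1]$.

The algorithm of [3], called NPGD, starts from $x_0=A^Ty$ and iterates

$$x_{t+1}=G\big(G^\dagger(x_t-\eta A^T(Ax_t-y))\big).\tag{1}$$

**Definition 1 (Projection error).** An *$h$-head projector* has encoders $G_1^\dagger,\dots,G_h^\dagger$ and returns the point $G(G_j^\dagger(x))$ closest to $x$. Its error on $X\subset\mathbb R^n$ is

$$\delta_X=\sup_{x\in X}\Big[\min_j\|x-G(G_j^\dagger(x))\|^2-\operatorname{dist}(x,R(G))^2\Big].$$

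It is *exact* if $\delta_{\mathbb R^n}=0$. We abbreviate $\delta_{I^n}$ to $\delta$.

The definition in [3] has $h=1$ and $X=\mathbb R^n$, so our lower bounds apply to it.

We use three standard facts about continuous piecewise linear (PL) maps.

- **(F1)** A network with $s$ units divides its domain into at most $2^s$ convex polyhedra, and is affine on each.
- **(F2)** Every PL map on $\mathbb R^n$ with finitely many convex pieces is a network. Its size is polynomial in the dimensions and the number of pieces, and its weights are rational if the affine pieces are. This follows from the max–min representation [17].
- **(F3)** If a continuous map between compact polyhedra is PL on a subpolyhedron, then some PL map between the same polyhedra agrees with it there [18].

## 3. Proposed Construction

### 3.1 From a Loop to a Generator

Let $Q=I^2$ and $c(p)=\operatorname{clip}(4p)$. The construction takes three ingredients:

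- a network $\varphi:\mathbb R^5\to[0,\infty)$ with compact zero set $Y$;
- a network $\gamma:\mathbb R^2\to\mathbb R^5$ with $\gamma(\partial Q)\subset Y$;
- a rational tolerance $\xi\in(0,0.01]$.

For $p\in\mathbb R^2$ and $v\in\mathbb R^5$, define the penalty

$$V(p,v)=\varphi(v)+\min\big\{(4\|p\|_\infty-1)_+,\ \|v-\gamma(c(p))\|_1\big\}.$$

For $h\ge1$, set $k=7h+1$, $n=2h+1$ and

$$G(p_1,v_1,\dots,p_h,v_h,\tau)=\operatorname{clip}\Big(p_1,\dots,p_h,\ \max\Big\{\tau,\ \xi^{-1}\sum_{j}V(p_j,v_j)-1\Big\}\Big).\tag{2}$$

**Lemma 1.** The generator (2) has the following properties.

**(a)** Its range is $I^n$. It has an exact $(h+1)$-head projector in which each head consists of $h$ copies of $\gamma$ and $O(h)$ further units.

**(b)** If the loop $\gamma|_{\partial Q}$ is null-homotopic in $Y$, it has an exact one-head projector whose encoder is a network.

**(c)** Let $x=(x_1,\dots,x_h,-1)$ with $x_j\in Q$, and let $z=(p_1,v_1,\dots,\tau)$ satisfy $\|G(z)-x\|\le0.6$. Then $\varphi(v_j)\le\xi$ for all $j$. If a coordinate of $x_j$ has absolute value at least $0.9$, then the same coordinate of $c(p_j)$ equals its sign, and $\|v_j-\gamma(c(p_j))\|_1\le\xi$.

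*Proof.* See Appendix A.

### 3.2 Word Generators

Fix a finite presentation of a group. Its presentation complex $Y$ is a wedge of circles, one for each letter, with a disc attached along each relator. Triangulate $Y$ and embed it in $I^5$ with rational vertices in general position and the base point at $0$. Let $\varphi$ be the $\ell_1$ distance to $Y$. Choose $\xi$ so that $\{\varphi\le\xi\}$ lies in a regular neighbourhood of $Y$, and let $\rho$ be a PL retraction of that neighbourhood onto $Y$. These objects are fixed once and for all.

A word $w$ of length $\ell$ defines a closed edge path $\pi_w:[-1,1]\to Y$ based at $0$. Divide the interval equally among its $O(\ell)$ edges, and extend $\pi_w$ by $0$. Write $[a]_g=\max(-g,\min(a,g))$, applied coordinatewise, and put

$$\gamma(u_1,u_2)=[\pi_w(u_1)]_{(u_2)_+}.$$

This map traces $w$ on the top side of $Q$ and is $0$ on the other three sides. Let $G_w$ be the generator (2) with $h=1$. It has fixed depth, $O(\ell)$ units and Lipschitz constant $O(\ell)$.

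### 3.3 Squaring Generators

Identify $\mathbb R^2$ with $\mathbb C$ and define

$$\operatorname{sq}(a,b)=\big(|a|-|b|,\ |a+b|-|a-b|\big).$$

Then $\|\operatorname{sq}\zeta\|_1=\|\zeta\|_1$, and $\operatorname{sq}\zeta$ lies in the same closed quadrant as $\zeta^2$.

Let $t\ge3$ and $L=2^t$. Composing tent maps as in [9] gives a network $S$ with $O(t)$ units such that $S(r)=\operatorname{dist}(r,2\mathbb Z)$ on $[-4,L+4]$. View $v=(\zeta_0,\zeta_1,r)$ as two complex registers and a clock. With $B=[-2,2]^4\times[0,L]$, set

$$\begin{aligned}\varphi(v)=\operatorname{dist}_1(v,B)&+\sum_{e=0}^1\min\big\{(\tfrac23-S(r-e))_+,\ (L-r)_+,\ (1-\|\zeta_e\|_1)_+\big\}\\&+\sum_{e=0}^1\min\big\{(\tfrac16-S(r-e-\tfrac12))_+,\ \|\zeta_{1-e}-\operatorname{sq}\zeta_e\|_1\big\}.\end{aligned}\tag{3}$$

Near time $i$, register $i \bmod 2$ must stay away from zero. Near time $i+\frac12$, the other register must hold its square. Only at time $L$ may both be erased.

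Take $\gamma(u)=(u,0,0)$ and $\xi=0.01$, and let $G_{h,t}$ be the generator (2). It has $O(ht)$ units and bit length polynomial in $h$ and $t$.

## 4. Theoretical Study

### 4.1 Size of a Single Encoder

**Theorem 1.** There is a family of generators $G:\mathbb R^8\to\mathbb R^3$ of fixed depth, with $R(G)=I^3$, such that the following hold.

1. For every computable $f:\mathbb N\to\mathbb N$, some $G$ in the family has an exact projector $GG^\dagger$ with $G^\dagger$ a network, while every encoder network with $\delta\le1/4$ has more than $f(\langle G\rangle)$ units. Moreover, every encoder of any kind with $\delta\le1/4$ has Lipschitz constant greater than $f(\langle G\rangle)$.
2. No algorithm distinguishes the members that have an exact encoder network from those for which every encoder has $\delta>1/4$.
3. Every member has an exact two-head projector with $O(\langle G\rangle)$ units.

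*Proof.* See Appendix B.

The Lipschitz statement covers architectures with smooth activations or attention. Iterating the projector does not avoid the size bound, whatever the measurement matrix.

**Corollary 1.** Let $G$ and $f$ be as in Theorem 1(1). Fix any $A$, any step size and any encoder network with $s$ units. If $T\ge1$ iterations of (1) on $y=Ax^*$ give $\|x_T-x^*\|^2\le1/4$ for all $x^*\in R(G)$, then

$$T\,(s+\langle G\rangle)>f(\langle G\rangle).$$

*Proof.* The map from $x^*$ to the last latent code computed by (1) is a network with at most $T(s+\langle G\rangle)$ units. Since $R(G)=I^3$, it is an encoder with $\delta\le1/4$. ∎

With the exact encoder, $A=I$ and $\eta=1$, a single iteration recovers every signal.

### 4.2 Number of Heads

Theorem 1(3) suggests adding heads. No fixed number of them removes the difficulty.

**Theorem 2.** For $h\ge1$ and $t\ge3$, the generator $G_{h,t}$ has $O(ht)$ units and range $I^{2h+1}$. It has an exact one-head projector whose encoder is a network, and an exact $(h+1)$-head projector with $O(h^2)$ encoder units. Every $h$-head projector with $\delta\le1/4$ satisfies the following, for an absolute constant $C$.

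1. If the heads are networks, they have at least $2^t-Cht$ units in total.
2. If the heads are $\Lambda$-Lipschitz with $\Lambda\ge1$, then $\Lambda\ge C^{-1}\,2^{2^t/(2h)}$.

*Proof.* See Appendix C.

With more heads, $\delta$ can be bounded for every generator.

**Theorem 3.** Let $G:\mathbb R^k\to\mathbb R^n$ be any generator and let $0<\varepsilon<1$. The following projectors exist, with heads that are networks whose sizes and Lipschitz constants are at most $2^{\operatorname{poly}(\langle G\rangle,\log(1/\varepsilon))}$.

1. An $(n+1)$-head projector with $\delta\le\varepsilon$.
2. If some encoder has $\delta\le\delta_0$, a $(\lfloor n/2\rfloor+1)$-head projector with $\delta\le\delta_0+\varepsilon$.

*Proof.* See Appendix D.

For odd $n\ge3$, these theorems locate the transition exactly. Among generators that have an exact encoder, $(n-1)/2$ heads can require doubly exponential Lipschitz constants, while $(n+1)/2$ heads never require more than singly exponential ones. For even $n$, the case of $n/2$ heads remains open.

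### 4.3 Projectors That Bypass the Latent Space

One may instead train a map $P:\mathbb R^n\to\mathbb R^n$ directly, as in [4]. We ask only that it nearly fix the range and produce outputs near the range.

**Definition 2 (Weak projector).** A continuous map $P$ is a *weak projector* if $\|P(x)-x\|\le1/48$ on $R(G)$, and $\operatorname{dist}(P(x),R(G))\le1/48$ on the convex hull of $R(G)$.

**Theorem 4.** For every computable $f$ there is a generator $G$ with $k=5$, whose range consists of 6-sparse probability vectors, such that the following hold.

1. Some network $P:\mathbb R^n\to R(G)$ satisfies $\|x-P(x)\|\le169\operatorname{dist}(x,R(G))$ for all $x$.
2. Every network that is a weak projector has more than $f(\langle G\rangle)$ units.

*Proof.* See Appendix E.

### 4.4 Scope of the Lower Bounds

The lower bounds in Theorems 1 and 2 use only that the reconstruction error is at most $0.55$ on one face of the cube. They therefore survive padding the output with zeros, so that $k\ll n$, and then perturbing $G$ uniformly by $0.04$. Such a perturbation can make the generator smooth and injective.

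The bounds concern worst-case error and specially constructed generators. They give no lower bound on mean error. Indeed, one head from Theorem 1(3) is already exact outside an arbitrarily thin slab. An encoder can thus have arbitrarily small mean error on the cube while being far too small to achieve $\delta\le1/4$.

## 5. Conclusion

The guarantee for NPGD assumes a uniformly accurate projector. We have shown that no computable rule for choosing the encoder size and the number of iterations secures uniform recovery, even when the range is a cube and an exact encoder exists. A general bound on $\delta$ must restrict the generator or change the architecture. Selecting among more than $n/2$ encoders is one such change. It remains open which natural conditions on a trained generator allow a single encoder of polynomial size.

## Appendix A: Proof of Lemma 1

Clearly $R(G)\subset I^n$. Write $x=(x_1,\dots,x_h,x')\in\mathbb R^n$ with $x_j\in\mathbb R^2$. If $p_j=x_j$, $\tau=x'$ and all $V(x_j,v_j)=0$, then $G(z)=\operatorname{clip}(x)$, the nearest point of $I^n$. For (a) and (b) it suffices to produce such $v_j$.

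**(a)** Choose $h+1$ disjoint open vertical strips at positive distance from the left and right sides of $Q$. Removing strip $i$ from $Q$ leaves two rectangles. Each retracts onto its three sides in $\partial Q$ by an affine copy of one fixed PL map. Let $r^-$ and $r^+$ be networks computing these retractions, and let $g$ decrease linearly from $1$ to $0$ across the strip. The network

$$r_i=[r^-]_g+[r^+]_{1-g}$$

has $O(1)$ units. Outside the strip, it maps $Q$ into $\partial Q$ and fixes $\partial Q$.

Head $i$ uses $v_j=\gamma(r_i(c(x_j)))$. Some strip contains none of the $h$ points $c(x_j)$, and for that head $\varphi(v_j)=0$ for all $j$. If $\|x_j\|_\infty\le1/4$, the first argument of the minimum in $V$ vanishes. Otherwise $c(x_j)\in\partial Q$, and the second argument vanishes.

**(b)** By (F3), $\gamma|_{\partial Q}$ extends to a PL map $F:Q\to Y$. Take $v_j=F(c(x_j))$, which is a network by (F2).

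**(c)** The last coordinate of $G(z)$ is at most $-0.4$, so $\sum_jV(p_j,v_j)\le0.6\,\xi$. If a coordinate of $x_j$ is at least $0.9$, the same coordinate of $p_j$ is at least $0.3$. That coordinate of $c(p_j)$ is then $1$, and $(4\|p_j\|_\infty-1)_+\ge0.2>\xi$. Hence the second argument of the minimum is at most $\xi$. The negative case is symmetric. ∎

## Appendix B: Proof of Theorem 1

Let $\operatorname{Area}(w)$ be the least number of conjugates of relators and their inverses whose product equals $w$ in the free group. It is finite exactly when $w$ is trivial in the presented group, that is, when $\pi_w$ is null-homotopic in $Y$.

We use two classical results (see [19]). By the Novikov–Boone theorem, some finite presentation has an undecidable word problem. If the areas of trivial words are bounded by a computable function of their length, the word problem is decidable.

Fix a presentation with undecidable word problem and take the family $\{G_w\}$. Constants in this appendix depend only on the fixed objects of Section 3.2.

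**Lemma 2.** Let $u\mapsto z(u)=(p(u),v(u),\tau(u))$ be continuous on $Q$ and affine on each of $M$ convex polygons covering $Q$. If $\|G_w(z(u))-(u,-1)\|\le0.6$ on $Q$, then $\operatorname{Area}(w)\le C\ell M$.

*Proof.* **The boundary loop.** By Lemma 1(c), $v(Q)\subset\{\varphi\le\xi\}$. For $u\in\partial Q$, the points $u$ and $c(p(u))$ lie on a common side of $Q$. Sliding one to the other shows that $\tilde\gamma=\gamma\circ c\circ p|_{\partial Q}$ is homotopic to $\gamma|_{\partial Q}$ inside the wedge of circles. Also $\|v-\tilde\gamma\|_1\le\xi$ on $\partial Q$.

**A disc with few pieces.** Divide $\partial Q$ into $O(\ell M)$ segments, on each of which $v$ and $\tilde\gamma$ are affine and $\tilde\gamma$ stays in one edge of $Y$. Attach a collar to $Q$ with one quadrilateral per segment. Map its inner side by $v$ and its outer side by $\tilde\gamma$, and extend affinely over two triangles.

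The four corners map into the $\ell_1$ neighbourhood of radius $\xi$ of one edge. That neighbourhood is convex, so the whole collar maps into $\{\varphi\le\xi\}$. Composing with $\rho$ gives a map $F$ from a disc to $Y$ with boundary $\tilde\gamma$. It is affine on each of $O(\ell M)$ convex polygons covering the disc.

**Counting relators.** In each relator cell choose a point interior to a triangle of $Y$. Choose it outside the images of all polygon boundaries and of all polygons on which $F$ has rank less than two. These images form a finite union of segments, so this is possible.

Each chosen point has at most one preimage per polygon, and $F$ is a local homeomorphism at each preimage. Delete a small open disc around each chosen point, and delete its preimages. This makes $O(\ell M)$ holes in the domain.

What remains of $Y$ deformation retracts onto the wedge of circles. Under this retraction, the boundary of each hole becomes a conjugate of a relator or its inverse. The outer boundary of a disc with holes is homotopic to a product of conjugates of the hole boundaries. Hence $w$ is a product of $O(\ell M)$ such conjugates. ∎

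Now let an encoder have reconstruction error at most $0.55$ on $Q\times\{-1\}$, as it does if $\delta\le1/4$.

- If it is a network with $s$ units, (F1) gives $\operatorname{Area}(w)\le C\ell\,2^s$.
- If it is $\Lambda$-Lipschitz, interpolate it on a triangular grid whose mesh is a small constant times $1/(\ell(1+\Lambda))$. This adds at most $0.05$ to the error, so $\operatorname{Area}(w)\le C\ell^3(1+\Lambda)^2$.
- If it is merely continuous, interpolation on a sufficiently fine grid gives $\operatorname{Area}(w)<\infty$.

For trivial $w$, Lemma 1(b) gives an exact encoder network. If part 1 failed for some computable $f$, the first two estimates would bound the area of every trivial word by a computable function of its length. This contradicts the choice of presentation.

By the third estimate, every encoder has $\delta>1/4$ when $w$ is nontrivial. An algorithm as in part 2 would therefore decide the word problem. Part 3 is Lemma 1(a). ∎

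## Appendix C: Proof of Theorem 2

**Exact projectors.** We contract $\gamma|_{\partial Q}$ in $Y$. For $i=0,\dots,L-1$, hold the clock at $i$ and move register $(i+1)\bmod2$ linearly to the iterate $\operatorname{sq}^{i+1}(u)$. Then advance the clock to $i+1$ with both registers fixed. At time $L$, shrink both registers to zero.

Since $\|\operatorname{sq}^i(u)\|_1=\|u\|_1\in[1,2]$, every term of (3) vanishes throughout. Lemma 1(a) and (b) now give the two exact projectors.

For the lower bounds we construct a differential form that is tiny wherever a head succeeds, but whose integral is forced to equal one.

**An almost closed form.** Let $\lambda$ be a smooth 1-form on $\mathbb C$ equal to $d\arg\zeta/2\pi$ for $|\zeta|\ge1/4$. Consider the compact set

$$K_0=\{(\zeta,\zeta'):\ \zeta\in[-3,3]^2,\ \|\zeta\|_1\ge0.9,\ \|\zeta'-\operatorname{sq}\zeta\|_1\le0.1\}.$$

On $K_0$, both $|\zeta|$ and $|\zeta'|$ exceed $1/2$, and the angle between $\zeta'$ and $\zeta^2$ is less than $3\pi/4$. Choose a smooth compactly supported function $g$ equal to $\operatorname{Arg}(\zeta'/\zeta^2)/2\pi$ near $K_0$. Then

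$$dg=\lambda(\zeta')-2\lambda(\zeta)\quad\text{on }K_0.$$

Fix a smooth step function $\psi$ equal to $0$ on $(-\infty,0.4]$ and to $1$ on $[0.6,\infty)$. For $r\in[i,i+1]$ with $0\le i<L$, put $e=i\bmod2$, write $\psi=\psi(r-i)$, and define

$$\omega=2^{-i}(1-\psi)\lambda(\zeta_e)+2^{-i-1}\psi\,\lambda(\zeta_{1-e})+2^{-i-1}g(\zeta_e,\zeta_{1-e})\,d\psi.$$

Set $\omega=\lambda(\zeta_0)$ for $r\le0$ and $\omega=2^{-L}\lambda(\zeta_0)$ for $r\ge L$. The formulas agree near integer times, so $\omega$ is smooth on $\mathbb R^5$. On $[i,i+1]$,

$$d\omega=2^{-i}(1-\psi)\,d\lambda(\zeta_e)+2^{-i-1}\psi\,d\lambda(\zeta_{1-e})+2^{-i-1}d\psi\wedge\big(\lambda(\zeta_{1-e})-2\lambda(\zeta_e)-dg\big).$$

Suppose $\varphi(v)\le\xi$ and $0\le r\le L-1$. Both $\frac23-0.6$ and $\frac16-0.1$ exceed $\xi$, so (3) gives the following.

- If $\psi\ne1$, then $\|\zeta_e\|_1\ge0.99$.
- If $\psi\ne0$, then $\|\zeta_{1-e}\|_1\ge0.99$.
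- If $d\psi\ne0$, then $(\zeta_e,\zeta_{1-e})\in K_0$.

All three terms of $d\omega$ therefore vanish. If $\varphi(v)\le\xi$ and $r<0$, then $r\ge-\xi$ and $\|\zeta_0\|_1\ge0.99$, so again $d\omega=0$. For $r\ge L-1$, every coefficient of $d\omega$ is $O(2^{-L})$. Thus

$$d\omega=O(2^{-L})\quad\text{on }\{\varphi\le\xi\}.\tag{4}$$

**Attaching the form to the input.** Let $\chi(u)$ be smooth on $\mathbb R^2$, equal to $0$ for $\|u\|_\infty\le0.9$ and to $1$ for $\|u\|_\infty\ge0.95$.

Let $K_1$ be the compact set of $(u,\zeta)\in Q\times[-3,3]^2$ such that, in some coordinate, $u$ and $\zeta$ have the same sign and absolute values at least $0.9$. On $K_1$, the ratio $u/\zeta$ is never a nonpositive real number. Choose a smooth compactly supported $\tilde g$ equal to $\operatorname{Arg}(u/\zeta)/2\pi$ near $K_1$. On $\mathbb R^2\times\mathbb R^5$ define

$$\nu=(1-\chi)\,\omega+\chi\,\lambda(u)+\tilde g(u,\zeta_0)\,d\chi.$$

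Since $\chi\,d\lambda(u)=0$,

$$d\nu=(1-\chi)\,d\omega+d\chi\wedge\big(\lambda(u)-\omega-d\tilde g\big).$$

This form has three properties.

**(i)** Its coefficients are bounded by an absolute constant.

**(ii)** For $u$ near $\partial Q$ and every $v$, we have $\nu=\lambda(u)$ and $d\nu=0$.

**(iii)** Under the hypothesis of Lemma 1(c), $d\nu=O(2^{-L})$ at each point $(x_j,v_j)$.

For (iii), the first term is covered by (4). If $d\chi\ne0$ at $x_j$, Lemma 1(c) gives $|r|\le\xi$ and $(x_j,\zeta_0)\in K_1$. Then $\omega=\lambda(\zeta_0)$ and $d\tilde g=\lambda(u)-\lambda(\zeta_0)$, so the second term vanishes.

**The integral.** Consider $h$ Lipschitz heads with $\delta\le1/4$. For $x=(x_1,\dots,x_h)\in Q^h$, take block $v_j$ of the output of head $j$ at $(x,-1)$. Clip it to $[-3,3]^4\times[-1,L+1]$ and call the result $\bar v_j(x)$. Define

$$\Gamma(x)=\big((x_1,\bar v_1(x)),\dots,(x_h,\bar v_h(x))\big),\qquad\Omega=d\nu_1\wedge\dots\wedge d\nu_h,$$

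where $\nu_j$ is $\nu$ on the $j$th copy of $\mathbb R^7$.

Deform all the $\bar v_j$ linearly to $0$. On $\partial(Q^h)$ some $x_j$ lies in $\partial Q$, so by (ii) the form $\Omega$ vanishes along the boundary throughout the deformation. Since $\Omega$ is closed, Stokes' theorem for Lipschitz maps gives

$$\int_{Q^h}\Gamma^*\Omega=\Big(\int_{Q\times\{0\}}d\nu\Big)^h=\Big(\int_{\partial Q}\lambda\Big)^h=1.\tag{5}$$

At every $x$, some head $j$ has reconstruction error at most $0.6$. Clipping does not change its block $v_j$, and (iii) applies to the $j$th factor of $\Omega$. Hence $\Omega$ is a sum of $21^h$ coordinate monomials whose coefficients are at most $C^h2^{-L}$ on the image of $\Gamma$.

Suppose the heads are networks with $s$ units in total. Clipping adds $10h$ units, so $\Gamma$ is affine on each of at most $2^{s+10h}$ convex pieces. On one piece, the integral of the absolute value of a pulled-back monomial is the volume of a coordinate projection of the image. This is at most $(L+2)^{2h}$. By (5),

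$$1\le2^{s+10h}\,(21C)^h\,(L+2)^{2h}\,2^{-L},$$

which proves part 1.

If the heads are $\Lambda$-Lipschitz, Hadamard's inequality bounds each pulled-back monomial by $\Lambda^{2h}$ almost everywhere. Then $1\le4^h(21C)^h\Lambda^{2h}2^{-L}$, which proves part 2. ∎

## Appendix D: Proof of Theorem 3

Put $N=\langle G\rangle$, and call a quantity *controlled* if it is at most $2^{\operatorname{poly}(N,\log(1/\varepsilon))}$. Write

$$\operatorname{err}(x,z)=\|x-G(z)\|^2-\operatorname{dist}(x,R(G))^2.$$

The zero encoder has $\delta\le2^{\operatorname{poly}(N)}$, so we may assume the same bound on $\delta_0$. In part 1, set $\delta_0=0$. If $\operatorname{err}(x,z)\le\delta_0+1$ for some $x\in I^n$, then $\|G(z)\|\le2^{\operatorname{poly}(N)}$. For such $z$, the function $\operatorname{err}(\cdot,z)$ is $D$-Lipschitz on $I^n$, with $D=2^{\operatorname{poly}(N)}$.

The activation patterns of $G$ cover $\mathbb R^k$ by at most $2^N$ closed polyhedra, which we call regions. Their defining inequalities have polynomial bit length. Applying Cramer's rule to a minimal face gives the following.

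**(∗)** If $z$ lies in regions $P$ and $P'$, possibly equal, then some $z'\in P\cap P'$ has $G(z')=G(z)$ and $\|z'\|\le2^{\operatorname{poly}(N)}(1+\|G(z)\|)$.

**Shifted grids.** Let $H$ be the number of heads and put $\mu=\varepsilon/(20D\sqrt n)$. Head $j$ uses the cubical grid with walls at $\mu(j/H+\mathbb Z)$ in each coordinate. A coordinate of $x$ is *critical* for head $j$ if its distance from a wall is less than $\mu/(4H)$. Each coordinate is critical for at most one head.

The *core* of a cell is the set of its points with no critical coordinate. Represent each cell by its clipped centre $q\in I^n$.

**Part 1.** With $H=n+1$, every $x$ has no critical coordinate for some head. On each core, let the head equal a point $z_q$ with $\operatorname{err}(q,z_q)=0$. Such a point exists because $R(G)$ is closed, and by (∗) its norm can be taken controlled. The error on the part of the core in $I^n$ is at most $D\mu\sqrt n\le\varepsilon/2$.

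**Part 2.** With $H=\lfloor n/2\rfloor+1$, every $x$ has at most one critical coordinate for some head. Let $E$ be the given encoder. For each cell choose a region $P_q\ni E(q)$. By (∗), choose $z_q\in P_q$ of controlled norm with $G(z_q)=G(E(q))$. The head equals $z_q$ on the core.

For adjacent cells with representatives $q$ and $q'$, the path $E([q,q'])$ lies in

$$Z=\{z:\operatorname{err}(q,z)\le\delta_0+D\mu\}.$$

This set is the preimage of a ball under $G$, so it meets each region in a closed convex set. Since the path is connected, a chain of at most $2^N$ such sets, with consecutive members intersecting, leads from $Z\cap P_q$ to $Z\cap P_{q'}$.

By (∗), choose points of controlled norm in the consecutive intersections. They give a polygonal path of controlled length from $z_q$ to $z_{q'}$ inside $Z$. Between the two cores, let the head follow this path at constant speed as a function of the critical coordinate. The error there is at most $\delta_0+D\mu+D\mu\sqrt n\le\delta_0+\varepsilon/2$.

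**Conversion to networks.** Each partially defined head has a controlled Lipschitz constant. For points at distance at least $\mu/(2H)$, this follows from the bound on its values. Closer points lie in one core in part 1. In part 2 they are joined by at most two segments, each no longer than their distance, along each of which at most one coordinate is ever critical. To obtain these segments, first change the critical coordinate of the first point, if there is one.

Extend each head to $I^n$ coordinatewise by McShane's theorem. Interpolate it on a standard triangulation with a controlled number of simplices, fine enough to add at most $\varepsilon/2$ to the error. Precompose with $\operatorname{clip}$ and apply (F2). ∎

## Appendix E: Proof of Theorem 4

By a theorem of S. P. Novikov (see [20]), no algorithm decides whether a triangulated closed 5-manifold with the integral homology of $S^5$ is simply connected. Remove one open top-dimensional simplex from such a manifold. The resulting complex $K$ is acyclic and has the same fundamental group. By the Hurewicz and Whitehead theorems, it is contractible exactly when that group is trivial. Contractibility of these complexes is therefore undecidable.

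Realize $K$ in the probability simplex $\Sigma\subset\mathbb R^n$, with one coordinate per vertex. Its points are 6-sparse, and its convex hull is $\Sigma$.

**The generator.** Map disjoint rational simplices in $I^5$ onto the maximal faces of $K$. Since $K$ is connected, this map is null-homotopic, so it extends over $I^5$. Relative simplicial approximation [18], which uses only barycentric subdivisions, makes the extension rational and PL. After precomposing with $\operatorname{clip}$, (F2) gives a generator with range $K$. We can compute one from $K$ by enumerating rational networks, because the condition $R(G)=K$ is decidable by Tarski's theorem.

**A local retraction.** Let $U=\{x:\operatorname{dist}_\infty(x,K)\le1/48\}$. Define

$$\theta=\max\Big\{0,\ \max_{\sigma\text{ a nonface}}\ \min_{i\in\sigma}x_i\Big\},\qquad u_i=(x_i-\theta)_+,$$

$$a=\Big(1-\sum_iu_i\Big)_+,\qquad u_i'=u_i+\min(u_i,a).$$

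Let $\rho(x)$ be the Euclidean projection of $u'$ onto $\Sigma$. All these maps are PL, and the support of $u$ is a face of $K$ or is empty.

Take any $x^*\in K$ and put $d=\|x-x^*\|_\infty$. Every nonface contains an index at which $x^*$ vanishes, so $\theta\le d$ and $\|u-x^*\|_\infty\le2d$. Both vectors are 6-sparse. Therefore

$$a\le\|u-x^*\|_1\le24d,\qquad\|\rho(x)-x^*\|\le\|u'-x^*\|_1\le168d.$$

It follows that $\|x-\rho(x)\|\le169\operatorname{dist}(x,K)$.

For $x\in U$ we have $\sum_iu_i\ge1/2\ge a$, and hence $\sum_iu'_i\ge1$. Projection onto $\Sigma$ then subtracts a nonnegative threshold and takes positive parts, so it does not enlarge the support. Thus $\rho$ retracts $U$ onto $K$.

**The contractible case.** If $K$ is contractible, $\rho|_U$ extends to a map $[-2,2]^n\to K$, which can be taken PL by (F3). Precomposing with clipping to this box gives a network $P:\mathbb R^n\to K$. Outside $U$,

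$$\|x-P(x)\|\le\operatorname{dist}(x,K)+\sqrt2\le69\operatorname{dist}(x,K).$$

So part 1 holds for every contractible $K$.

**The size bound.** Conversely, suppose a weak projector $P$ exists. The maps $x\mapsto\rho((1-b)x+bP(x))$, for $b\in[0,1]$, form a homotopy from the identity of $K$ to $\rho\circ P|_K$. The latter extends over the convex set $\Sigma$, so $K$ is contractible.

Suppose that for every contractible $K$, some weak projector network had at most $f(\langle G\rangle)$ units. The existence of such a network is a first-order sentence over the reals, so Tarski's theorem decides it. This would decide whether $K$ is contractible, a contradiction. Hence some contractible $K$ satisfies part 2 as well. ∎
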